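# The Efficiency Bound of Poisson Subsampling and Its Attainment in the Partially Linear Additive Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling methods fix an estimating function and then optimize the sampling probabilities for it. We determine what can be achieved when the probabilities and the estimator are chosen together. Suppose that $r$ out of $n\gg r$ records are kept by any number of adaptive Poisson passes. In a general semiparametric model, under an approximation condition on the scores, the local minimax mean squared error is asymptotically $V/r$, where $V^{1/2}$ is the smallest $L^1$ norm of an influence function. For the partially linear additive Cox model we verify the condition and construct a two-step algorithm that attains the bound when the nuisance functions have Hölder smoothness above $1/2$. We bound $V$ explicitly in terms of the covariate support and the follow-up. At zero effect, under simple conditions, we obtain a closed form, which is the same whether or not the nonparametric components are known. Optimal weighting of the decorrelated score is never efficient for a contrast of continuous covariates, and its efficiency can be arbitrarily close to zero.

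## 1 Introduction

When a dataset has more records than can be stored or fitted, a common remedy is to keep a small part of it. Poisson subsampling makes a separate keep-or-discard decision for each record. The basic question is how accurate an estimator can be when only $r$ of $n$ records are kept.

Most answers fix an estimating function, weight it by inverse inclusion probabilities, and choose the probabilities that minimize its variance. Examples are Wang et al. (2018) for logistic regression, Ting and Brochu (2018) for general influence functions, and Yu et al. (2022) for quasi-likelihood. For given probabilities, Wang and Kim (2022) improved the estimator in parametric models, and Morikawa et al. (2025) derived semiparametric bounds. Designs have also been optimized when selection depends on covariates or first-phase variables (Wang et al., 2019; Tao et al., 2020). In particular, Chiba and Morikawa (2026) treated general semiparametric models under non-informative sampling at a positive sampling fraction. These results do not give the limit over all outcome-dependent probabilities and all estimators.

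For survival data, Zhang et al. (2024) developed L-optimal subsampling for the Cox model. Han et al. (2026) treated the partially linear additive Cox (PLA-Cox) model of Huang (1999) by weighting a decorrelated score. In their simulations the method nearly matched an oracle that knows the nonparametric components. Their work raises two questions. Can any subsampling method do better? What must be paid for not knowing the nonparametric components?

This article addresses both. First, we derive the efficiency bound of Poisson subsampling in a general semiparametric model. Full-data efficiency selects the influence function of smallest $L^2$ norm, whereas subsampling selects the one of smallest $L^1$ norm. Second, we attain the bound in the PLA-Cox model with a uniform pilot and one further pass. Third, we bound it explicitly on both sides by quantities that depend on the covariate law only through its support. The bound therefore stays bounded when confounding drives the Fisher information to zero.

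Several tools are classical. The duality behind the bound is a semiparametric counterpart of the design theorems of Elfving (1952) and Studden (1971). Combining the chain rule for Fisher information with the van Trees inequality is familiar from communication-constrained estimation (Barnes et al., 2020). Our representation of scores is that of Ritov and Wellner (1988) and Efron and Johnstone (1990).

Section 2 states the bound, and Section 3 gives the algorithm. Section 4 evaluates the bound and compares it with L-optimal subsampling. Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 The Efficiency Bound of Poisson Subsampling

Let $O_1,\dots,O_n$ be independent records with law $P$, and let $\psi(P)\in\mathbb R^k$ be the target. We write $|\cdot|$ for the Euclidean norm and $Ph=\int h\,dP$. Throughout, $r\to\infty$ and $r/n\to0$.

A *Poisson subsampling scheme* makes finitely many passes, whose number may depend on $n$. Before pass $j$ it chooses a function $\pi_j$ with values in $[0,1]$, using the history of retained records and an independent random seed. Each record not yet retained is then retained with probability $\pi_j(O_i)$, independently of the others. The estimator is any function of the final history and the seed.

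The scheme has *budget* $r$ on a set $\mathcal Q$ of laws if the number $r^*$ of retained records satisfies $E_Pr^*\le r$ for all $P\in\mathcal Q$. Define
$$R_{n,r}(\mathcal Q)=\inf\ \sup_{P\in\mathcal Q}E_P|\hat\psi-\psi(P)|^2,$$
where the infimum is over all such schemes and estimators. The usual two-step algorithms belong to this class once their normalizing sum is estimated from the pilot.

Fix a law $P_0$ with tangent space $\mathcal T$, a closed space of mean-zero functions in $L^2(P_0)$, and with efficient influence function $\varphi_{\rm eff}\in\mathcal T^k$. The influence functions, up to additive constants, form the set
$$\Phi=\varphi_{\rm eff}+(\mathcal T^\perp)^k,$$
where the complement is taken in $L^2(P_0)$. Put
$$V=\inf_{\varphi\in\Phi}(E|\varphi|)^2,\qquad V_L=(E|\varphi_{\rm eff}|)^2 .$$
By the Cauchy–Schwarz inequality, $V_L/r$ is the smallest first-order variance obtainable by inverse probability weighting of $\varphi_{\rm eff}$. It is the value targeted by A- and L-optimal subsampling.

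Call a finite-dimensional submodel $\{P_\theta\}$ through $P_0$ *smooth* if it has the following two properties. The map $\theta\mapsto\log(dP_\theta/dP_0)$ is continuously differentiable into $L^\infty(P_0)$, and the score $s$ at zero has components in $\mathcal T$. The map $\theta\mapsto\psi(P_\theta)$ is continuously differentiable, with derivative $E(\varphi_{\rm eff}s')$ at zero. We need one condition.

**(S)** Every $s\in\mathcal T^k$ with $|s|\le1$ is an $L^2$ limit of scores $s^{(j)}$ of smooth submodels with $\limsup_j\|s^{(j)}\|_\infty\le1$.

**Theorem 1.** *(i) We have*
$$V^{1/2}=\max\{E(\varphi_{\rm eff}'s):\ s\in\mathcal T^k,\ |s|\le1\}.\tag{1}$$
*If $\varphi_{\rm eff}\ne0$ almost surely, then $V=V_L$ if and only if $\varphi_{\rm eff}/|\varphi_{\rm eff}|\in\mathcal T^k$.*

*(ii) Under (S),*
$$\sup\ \lim_{H\to\infty}\ \liminf_{n\to\infty}\ r\,R_{n,r}\big(\{P_\theta:|\theta|\le H/\sqrt r\}\big)=V,$$
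*where the supremum is over smooth submodels. The same holds with $\limsup$ in place of $\liminf$.*

When $n\gg r$, a scheme can spend its budget where the score is largest. A retained record is then worth $\|s\|_\infty^2$ instead of $E|s|^2$, which explains (1).

As in the classical theory, the estimators that show sharpness in Theorem 1 may depend on $P_0$. For the PLA-Cox model we obtain a single procedure that works at every $P_0$.

Let $T$ and $C$ be the failure and censoring times, and let $W=(X,Z)\in\mathbb R^p\times[0,1]^q$. A record is $O=(Y,\Delta,W)$, with $Y=T\wedge C$ and $\Delta=I(T\le C)$. The hazard of $T$ is
$$\lambda(t\mid W)=\lambda_0(t)\exp\{\beta'X+g(Z)\},\qquad g(Z)=\sum_{j=1}^qg_j(Z_j).$$
The target is $\psi=A\beta$ for a fixed nonzero $k\times p$ matrix $A$. Taking $A$ to be the identity gives the A-criterion, and taking it to be the information matrix gives the L-criterion.

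Fix $\alpha\in(1/2,1]$ and a probability measure $F$ on $\mathbb R^p$. Let $\mathcal P(L)$ be the set of laws satisfying the following conditions.

- **(C1)** $W$ has a density $f$ with respect to $F(dx)\,dz$. The measure $F$ is supported in $\{|x|\le L\}$ and has covariance at least $L^{-1}I$.
- **(C2)** $T$ and $C$ are independent given $W$. The time $C$ has hazard $\lambda_C(t\mid W)\ge0$ on $[0,1)$, and its remaining mass is at $1$.
- **(C3)** $|\beta|\le L$. The functions $\log\lambda_0$, $g_j$, $\log f$ and $\lambda_C$ are bounded by $L$ in absolute value. For each $x$ they are $\alpha$-Hölder in $(t,z)$ with constant $L$.

Condition (C1) permits discrete and continuous $X$. Condition (C2) scales the follow-up period to $[0,1]$ and permits covariate-dependent censoring. Condition (C3) imposes no smoothness in $x$.

Put $N(t)=I(Y\le t,\Delta=1)$ and $dM(t)=dN(t)-I(Y\ge t)\lambda(t\mid W)dt$. Let $\mu(dt,dw)=P(\Delta=1,Y\in dt,W\in dw)$. Write $u=(u_0,\dots,u_q)=(t,z)$, and let $\mathcal H\subset L^2(\mu)$ consist of the functions
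$$v=b(v)'x+\sum_{j=0}^qv_j(u_j).$$
Finally, let $\mathcal N(\varepsilon)$ contain the laws in $\mathcal P(L)$ whose $\beta,\lambda,\lambda_C$ and $f$ are uniformly within $\varepsilon$ of those of $P_0$.

**Theorem 2.** *Let $P_0\in\mathcal P(L_0)$ with $L_0<L$. If $\varepsilon_n\to0$ and $\varepsilon_n\sqrt r\to\infty$, then*
$$\lim_{n\to\infty}r\,R_{n,r}\{\mathcal N(\varepsilon_n)\}=V=\inf_{a,\kappa}\Big(E\Big|\int_0^1a(t,W)\,dM(t)-\kappa\Big|\Big)^2 .$$
*The infimum is over $\kappa\in\mathbb R^k$ and $a\in L^2(\mu)^k$ such that*
$$\int a\,v\,d\mu=A\,b(v)\quad\text{for all }v\in\mathcal H.\tag{2}$$

We call a solution of (2) an *instrument*. Exactly one instrument lies in $\mathcal H^k$. It gives $\varphi_{\rm eff}$, the normalized population version of the decorrelated score.

**Remark 1.** Two kinds of procedure lie outside our class. The first passes a full-data sum to the estimator and can reach the rate $n^{-1/2}$ (Wang et al., 2024; Su and Wang, 2025). The second lets the rule depend on a record's position, so that individual rejections become signals. For example, $V=1/4$ for a Bernoulli mean near $1/2$. Keeping only the ones among the first $2r$ records gives variance about $1/(8r)$.

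## 3 Two-Step Subsampling Algorithm

The optimal instrument depends on unknown quantities, so we learn it from a pilot. Let $K$ and $J$ be the largest powers of two satisfying
$$K\le\sqrt r/(\log r)^3,\qquad J\le\min\{\log\log r,\ \log(n/r)\}.$$
Let $\mathcal H_K$ be the subspace of $\mathcal H$ in which each $v_j$ is constant on $K$ equal bins. Let $\mathcal C_J$ contain the $\mathbb R^k$-valued functions of $(t,x,z)$ that are constant on dyadic cubes of side $1/J$, are bounded by $J$, and vanish for $x\notin[-J,J)^p$.

**Step 1: Pilot Subsampling and Choice of Instrument.** Retain each record with probability $r/(n\log r)$. Let $r_0$ be the realized pilot size and $\hat P$ the pilot's empirical law. Define the failure and at-risk measures
$$\hat N=\frac1{r_0}\sum_i\Delta_i\,\delta_{(Y_i,W_i)},\qquad \hat R(dt,dw)=\frac1{r_0}\sum_iI(Y_i\ge t)\,dt\,\delta_{W_i}(dw).$$

1. Let $\tilde v$ maximize $\int v\,d\hat N-\int e^v\,d\hat R$ over $\mathcal H_K$. Put $\tilde\beta=b(\tilde v)$ and $d\tilde M=dN-I(Y\ge t)e^{\tilde v}dt$.
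2. For $c\in\mathcal C_J$, let $\hat a_c$ be the element of $c+\mathcal H_K^k$ that satisfies
$$\int\hat a_c\,v\,d\hat N=A\,b(v)\quad\text{for all }v\in\mathcal H_K.\tag{3}$$
3. Let $(\tilde c,\tilde\kappa)$ be the minimizer of smallest norm of
$$\hat P\Big|\int\hat a_c\,d\tilde M-\kappa\Big|\quad\text{over }c\in\mathcal C_J,\ |\kappa|\le J.\tag{4}$$
Put $\tilde\varphi=\int\hat a_{\tilde c}\,d\tilde M-\tilde\kappa$.

If item 1 or 2 has no unique solution, set $\tilde\beta$, $\tilde\kappa$ and $\tilde\varphi$ to zero. Since $\hat a_c$ is affine in $c$, problem (4) is convex. The choice $c=0$, $\kappa=0$ gives the usual decorrelated score.

**Step 2: Final Subsampling and Estimation.** Put $n'=n-r_0$ and $\rho(o)=\min\{|\tilde\varphi(o)|,\log r\}+1/J$. Retain each remaining record with probability
$$\pi(o)=\min\Big\{1,\ \frac{(1-1/J)\,r\,\rho(o)}{n'\,\hat P\rho}\Big\}.$$
With sums over the records retained in this step, compute
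$$\hat\psi=A\tilde\beta+\tilde\kappa+\sum_i\frac{\tilde\varphi(O_i)}{n'\pi(O_i)},\qquad \hat\Omega=\sum_i\frac{\tilde\varphi(O_i)\tilde\varphi(O_i)'}{\{n'\pi(O_i)\}^2}.$$
Finally, project $\hat\psi$ onto the ball of radius $\log r$ about the origin.

The algorithm does not use $L$, $\alpha$, $F$ or $P_0$.

**Theorem 3.** *For large $n$ the algorithm has budget $r$ on $\mathcal P(L)$. For every $P_0\in\mathcal P(L)$ and every $\varepsilon_n\to0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal N(\varepsilon_n)}r\,E_P|\hat\psi-A\beta|^2\le V .$$
*If $k=1$, then under $P_0$ we have $\sqrt r(\hat\psi-A\beta)\xrightarrow{d}N(0,V)$ and $r\hat\Omega\to V$ in probability.*

Thus two passes are asymptotically as good as any number of passes.

## 4 Explicit Bounds and Comparisons

### 4.1 Evaluation of the Bound

Let $\mathcal X$ be the support of $F$, and define
$$D^{1/2}=\max\{\operatorname{tr}(A\Gamma'):\ \Gamma\in\mathbb R^{k\times p},\ \gamma\in\mathbb R^k,\ |\Gamma x+\gamma|\le1\text{ on }\mathcal X\}.$$
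Let $\mathcal E(x)=\Gamma x+\gamma$ be a maximizer. By the theorems of Elfving and Studden, $D$ is the optimal design value for estimating $A\beta$ in linear regression with an intercept on $\mathcal X$. For $p=k=1$, $A=1$ and a support with endpoints $\pm1$, we have $D=1$ and $\mathcal E(x)=x$.

Put $G(t\mid w)=P(C\ge t\mid W=w)$ and
$$m(t,w)=\int_t^1\lambda(y\mid w)\frac{G(y\mid w)}{G(t\mid w)}\,dy .$$
This is the expected cumulative hazard between $t$ and the censoring time, given $C\ge t$. Let
$$m_+=\sup_{t,z}\sup_{x\in\mathcal X}m(t,x,z),\qquad m_-=\sup_{t,z}\inf_{x\in\mathcal X}m(t,x,z).$$

**Theorem 4.** *Let $P_0$ be as in Theorem 2.*

*(i) $D/(1+m_+)^2\le V\le4D$.*

*(ii) If $\lambda_C$ does not depend on $x$, then $V\le4D/(1+m_-)^2$.*

*(iii) If $E|\mathcal E(X)|\le1/2$, then $V\ge4D/(1+m_+)^2$.*

*(iv) Suppose that $\beta=0$, that $\lambda_C$ does not depend on $x$, and that either $E|\mathcal E(X)|\le1/2$ or $E\{\mathcal E(X)\mid Z\}=0$. Then*
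$$V=\frac{4D}{(1+m_+)^2}.$$

*All the lower bounds hold for the limiting minimax risk even when $g$ is known.*

By (i), $V\le4D$ however rare the events and however strong the confounding. Under (ii) and (iii) together, not knowing $g$ multiplies the risk by at most $\exp\{2\max_{x,y\in\mathcal X}\beta'(x-y)\}$. Under (iv) it costs nothing, although $X$ and $Z$ may be strongly dependent.

### 4.2 Comparison with L-Optimal Subsampling

**Theorem 5.** *If $k=1$ and $F$ has a Lebesgue density, then $V<V_L$ at every $P_0\in\mathcal P(L)$.*

The gap can be arbitrarily large. Take $p=k=1$, $A=1$, $\beta=0$, $g=0$ and $\lambda_C=0$. Let $X$ be symmetric and independent of $Z$, with support endpoints $\pm1$. Put $\Lambda=\int_0^1\lambda_0$ and $\ell=\Lambda\wedge1$. Then
$$\varphi_{\rm eff}=\frac{XM(1)}{EX^2(1-e^{-\Lambda})},\qquad E|M(1)|=2\int_0^\ell(1-y)e^{-y}dy=2\ell e^{-\ell}.$$
Hence
$$V_L=\Big\{\frac{2\ell e^{-\ell}\,E|X|}{(1-e^{-\Lambda})\,EX^2}\Big\}^2,\qquad V=\frac4{(1+\Lambda)^2}.$$
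The ratio $V_L/V$ diverges as $\Lambda\to\infty$. It also diverges for a truncated normal $X$ whose variance tends to zero. Table 1 evaluates these formulas, together with the value $E\varphi_{\rm eff}^2$ for uniform subsampling.

**Table 1.** Asymptotic variances, multiplied by $r$.

| Law of $X$ | $\Lambda$ | Uniform | L-optimal | Bound $V$ |
|---|---|---|---|---|
| $\pm1$ | 1 | 1.58 | 1.35 | 1.00 |
| $\pm1$ | 3 | 1.05 | 0.60 | 0.25 |
| Uniform on $[-1,1]$ | 1 | 4.75 | 3.05 | 1.00 |
| Uniform on $[-1,1]$ | 3 | 3.16 | 1.35 | 0.25 |
| $N(0,1/9)$ truncated to $[-1,1]$ | 1 | 14.63 | 8.06 | 1.00 |
| $N(0,1/9)$ truncated to $[-1,1]$ | 3 | 9.73 | 3.57 | 0.25 |

In every row, the efficient scheme improves on L-optimal subsampling by a larger factor than L-optimal subsampling improves on uniform subsampling.

## 5 Concluding Remarks

We have determined the limit of Poisson subsampling over all probabilities and estimators, and attained it in the PLA-Cox model. To reach it, one must choose the influence function as well as the probabilities.

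Three limitations remain. First, the results are asymptotic, and the tuning constants were chosen for the proofs. We have not studied finite-sample performance. Second, the gains use the model's restrictions. Under misspecification, different instruments estimate different quantities. Third, for $\beta\ne0$ we have a convex program and two-sided bounds for $V$, but no closed form.

## Supplementary Material

### S1 Proof of Theorem 1

**Part (i).** The dual of $L^1(P_0;\mathbb R^k)$, with norm $E|\cdot|$, is $L^\infty(P_0;\mathbb R^k)$. By the Hahn–Banach theorem, the distance from $\varphi_{\rm eff}$ to $(\mathcal T^\perp)^k$ is the maximum of $E(\varphi_{\rm eff}'s)$ over $s$ with $|s|\le1$ that annihilate this subspace. A bounded $s$ annihilates it exactly when $s\in\mathcal T^k$. This proves (1).

For $|s|\le1$, the equality $E(\varphi_{\rm eff}'s)=E|\varphi_{\rm eff}|$ holds exactly when $s=\varphi_{\rm eff}/|\varphi_{\rm eff}|$ on $\{\varphi_{\rm eff}\neq0\}$. This gives the second assertion.

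**Part (ii), lower bound.** Fix $H$ and a $k$-dimensional smooth submodel with score $s_\theta$, and write $s=s_{\theta=0}$. For large $n$ and $|\theta|\le H/\sqrt r$, we have $1/2\le dP_\theta/dP_0\le2$ and $|s_\theta|\le B$, where $B=\|s\|_\infty+o(1)$.

Consider any scheme with budget $r$, and put $\omega_j=\prod_{i<j}(1-\pi_i)$. Given the history before pass $j$, the $n_j$ remaining records are independent with law $Q_j=\omega_jP_\theta/P_\theta\omega_j$. Let $p_j=Q_j\pi_j$. Then
$$E_\theta\sum_jn_jp_j=E_\theta r^*\le r,\qquad P_\theta\omega_{j+1}=\prod_{i\le j}(1-p_i).$$

Put $\epsilon=(r/n)^{1/2}$. Stop the scheme just before the first pass $j$ with $P_0(1-\omega_{j+1})>\epsilon$. This rule does not depend on $\theta$.

If stopping occurs, the original scheme has $\sum_jp_j\ge\epsilon/2$. Then either $r^*>n/2$ or $\sum_jn_jp_j\ge n\epsilon/4$. By Markov's inequality,
$$P_\theta(\text{stop})\le\frac{2r}n+\frac{4r}{n\epsilon}\to0.\tag{5}$$

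In every pass of the stopped scheme, $P_\theta\omega_{j+1}\ge1-2\epsilon$. Hence $p_j\le2\epsilon$. Since $P_\theta s_\theta=0$, we also have
$$|Q_js_\theta|\le\frac{2\epsilon B}{1-2\epsilon},\qquad |s_\theta-Q_js_\theta|\le\frac B{1-2\epsilon}.$$
A remaining record contributes the conditional score $s_\theta-Q_js_\theta$ if it is retained. If it is rejected, it contributes $-Q_j\{\pi_j(s_\theta-Q_js_\theta)\}/(1-p_j)$. The trace of its conditional Fisher information is therefore at most
$$\frac{B^2}{(1-2\epsilon)^2}\Big(p_j+\frac{p_j^2}{1-p_j}\Big)\le\frac{B^2p_j}{(1-2\epsilon)^3}.$$
Summing over records and passes, the information $I(\theta)$ of the stopped experiment satisfies $\operatorname{tr}I(\theta)\le rB^2(1-2\epsilon)^{-3}$.

The likelihood ratio of the stopped experiment is a product of $dP_\theta/dP_0$ over retained records and a power of $P_\theta\omega/P_0\omega$, where $\omega$ is the final product. It is thus continuously differentiable in $\theta$.

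Take a smooth prior density supported in the unit ball, with finite information trace $I_0$, and rescale it to radius $H/\sqrt r$. The multivariate van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared prior mean of $\operatorname{tr}\{\partial\psi(P_\theta)/\partial\theta'\}$, divided by the sum of the mean data information trace and the prior information trace. Every estimator in the stopped experiment therefore has Bayes risk at least
$$\frac{\{E(\varphi_{\rm eff}'s)+o(1)\}^2}{rB^2(1-2\epsilon)^{-3}+rI_0/H^2}.$$

Given an estimator for the original scheme, project it onto a ball of radius $O(H/\sqrt r)$ containing all the values $\psi(P_\theta)$. This does not increase its risk. Replace it by $\psi(P_0)$ when stopping occurs. By (5), the risk changes by $o(1/r)$, and the result is an estimator in the stopped experiment.

Letting $n\to\infty$ and then $H\to\infty$ gives the lower bound
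$$\{E(\varphi_{\rm eff}'s)\}^2/\|s\|_\infty^2.\tag{6}$$
By (1) and (S), the supremum of (6) over smooth submodels is at least $V$.

**Part (ii), upper bound.** Fix a smooth submodel and $\delta\in(0,1)$. Choose $\varphi\in\Phi$ with $E|\varphi|\le V^{1/2}+\delta$, and put $\varphi_n=\varphi\,I\{|\varphi|\le(n/r)^{1/2}\}$. Make one pass with
$$\pi=(1-\delta)\frac rn\cdot\frac{|\varphi_n|+\delta}{P_0|\varphi_n|+\delta}.$$
For large $n$, we have $\pi\le1$ and the budget is met.

Estimate $\psi$ by $\psi(P_0)-P_0\varphi_n+\sum\varphi_n(O_i)/\{n\pi(O_i)\}$, summing over retained records. Uniformly in $|\theta|\le H/\sqrt r$, the bias is $E\{(\varphi_n-\varphi)s'\}\theta+o(|\theta|)=o(r^{-1/2})$. The total variance is at most $\{1+o(1)\}(V^{1/2}+2\delta)^2/\{(1-\delta)r\}$. Let $\delta\to0$. ∎

### S2 Proof of the Lower Bound in Theorem 2

From here on, $\lesssim$ and $\asymp$ hide constants depending only on $L,\alpha,p,q,k$ and $A$.

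**The tangent space.** Put $S(t\mid w)=\exp\{-\int_0^t(\lambda+\lambda_C)\}$. The measure $\mu$ has density $\lambda Sf$ with respect to $dt\,F(dx)\,dz$. This density is bounded above and below, and it is $\alpha$-Hölder in $u$.

For $v\in\mathcal H$, center $v_1,\dots,v_q$ under Lebesgue measure. Computing under the product measure and using (C1) gives
$$\int v^2d\mu\asymp|b(v)|^2+\sum_{j=0}^q\|v_j\|_2^2.\tag{7}$$
Thus $\mathcal H$ is closed and $b$ is continuous on it.

A function $s$ of a record has three parts. It equals $s_1(t,w)$ at a failure, $s_0(t,w)$ at a censoring time $t<1$, and $s_e(w)$ at the end of follow-up. Its conditional mean given $Y\ge t$ and $W=w$ is
$$\bar s(t,w)=\int_t^1(s_1\lambda+s_0\lambda_C)(y,w)\frac{S(y\mid w)}{S(t\mid w)}dy+s_e(w)\frac{S(1\mid w)}{S(t\mid w)}.\tag{8}$$
It is the unique solution of
$$\partial_t\bar s=-(s_1-\bar s)\lambda-(s_0-\bar s)\lambda_C,\qquad \bar s(1,w)=s_e(w).\tag{9}$$
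Let $M_C$ be the censoring martingale on $[0,1)$. Integrating (9) gives the orthogonal decomposition
$$s=\bar s(0,W)+\int(s_1-\bar s)\,dM+\int(s_0-\bar s)\,dM_C.\tag{10}$$

The three terms correspond to perturbations of $f$, $\lambda$ and $\lambda_C$. Only the second is restricted by the model, so
$$\mathcal T=\{s:\ Es=0,\ s_1-\bar s\in\mathcal H\}.$$
Since $E(\int a\,dM\int h\,dM)=\int ah\,d\mu$, the set $\Phi$ consists of the functions $\int a\,dM-\kappa$ with $a$ satisfying (2). This gives the stated expression for $V$. Moreover, if $s\in\mathcal T^k$ and $h=s_1-\bar s=\Gamma x+\sum_jv_j(u_j)$, then
$$E(\varphi_{\rm eff}'s)=\operatorname{tr}(A\Gamma').\tag{11}$$

**Verification of (S).** Let $s\in\mathcal T^k$ with $|s|\le1$. Choose versions of its three parts that are bounded by one everywhere.

Let $\xi$ have $q+1$ independent coordinates, each with a smooth density supported in $(0,1)$. Define
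$$(\mathcal Kv)(u,x)=E_\xi\,v\big((1-\epsilon)u+\epsilon\xi,\ x\big).$$
For fixed $\epsilon$, this operator maps bounded functions to functions that are Lipschitz in $u$, uniformly in $x$. It does not increase the supremum norm. It maps $\mathcal H$ into itself and preserves $b$. Also $\mathcal Kv\to v$ in $L^2$ as $\epsilon\to0$.

Let $s^\epsilon$ have parts $\mathcal Ks_1$, $\mathcal Ks_0$ and $\mathcal Ks_e$, so that $|s^\epsilon|\le1$. Insert these parts into (8) and, for each $\xi$, substitute $y\mapsto(1-\epsilon)y+\epsilon\xi_0$. The kernels in (8) are bounded and $\alpha$-Hölder in $(t,y,z)$. The substitution changes the Jacobian and the limits of integration by $O(\epsilon)$. Hence, uniformly,
$$\overline{s^\epsilon}=\mathcal K\bar s+O(\epsilon^\alpha).\tag{12}$$

Put
$$h^\epsilon=\mathcal Kh,\qquad h_C^\epsilon=\mathcal K(s_0-\bar s),\qquad d^\epsilon=(\mathcal K\bar s)(0,\cdot)-E(\mathcal K\bar s)(0,W).$$
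The subtracted mean tends to $Es=0$, because $\bar s$ is Lipschitz in $t$. By (10) and (12),
$$\tilde s=d^\epsilon(W)+\int h^\epsilon dM+\int h_C^\epsilon dM_C$$
differs uniformly from $s^\epsilon$ by $o(1)$. Therefore $\|\tilde s\|_\infty\le1+o(1)$ and $\tilde s\to s$ in $L^2$.

For fixed $\epsilon$, the function $\tilde s$ is the score of the smooth submodel
$$\lambda\exp(\theta'h^\epsilon),\qquad\lambda_C\exp(\theta'h_C^\epsilon),\qquad f\,(1+\theta'd^\epsilon).\tag{13}$$
This is a PLA-Cox model with coefficient $\beta+\Gamma'\theta$, so (S) holds.

Since $L_0<L$ and $\varepsilon_n\sqrt r\to\infty$, the laws (13) with $|\theta|\le H/\sqrt r$ eventually belong to $\mathcal N(\varepsilon_n)$. Thus (6) and (1) give $\liminf rR_{n,r}\{\mathcal N(\varepsilon_n)\}\ge V$. The matching upper bound is Theorem 3. ∎

### S3 Proof of Theorem 3

Let $\mathfrak B$ consist of the coordinates $x_1,\dots,x_p$ and the bin functions $B_{ji}=K\,I(u_j\in\text{bin }i)$. For a linear functional $\ell$ on $\mathcal H_K$, put $\|\ell\|=\max_{B\in\mathfrak B}|\ell(B)|$. We regard signed measures as functionals.

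Call a nonnegative measure $\hat\nu$ *$\epsilon$-close* to $\nu$ if $\|\hat\nu-\nu\|\le\epsilon$ and $|\int B\tilde B\,d(\hat\nu-\nu)|\le\epsilon$ for all $B,\tilde B\in\mathfrak B$, except when $B=\tilde B$ is a bin function.

**Lemma 1.** *Let $\nu$ have density $\asymp1$ with respect to $dt\,F(dx)\,dz$, and let $\hat\nu$ be $\epsilon$-close to $\nu$ for a sufficiently small constant $\epsilon$. For each $\ell$, exactly one $w\in\mathcal H_K$ satisfies $\int wv\,d\hat\nu=\ell(v)$ for all $v\in\mathcal H_K$. On $\{|x|\le L\}$ it satisfies $\|w\|_\infty\lesssim\|\ell\|$.*

*Proof.* Write $v=b'x+\sum_{j,i}(v_{ji}/K)B_{ji}$, centered as in (7). Since $B_{ji}^2=KB_{ji}$,
$$\Big|\int v^2d(\hat\nu-\nu)\Big|\le\epsilon\Big(\sum_l|b_l|+\sum_j\|v_j\|_1\Big)^2+\epsilon\sum_j\|v_j\|_2^2.$$
By (7), $\int v^2d\hat\nu\asymp\int v^2d\nu$. This proves existence and uniqueness.

Taking $v=w$ gives $|b(w)|+\sum_j\|w_j\|_2\lesssim\|\ell\|$. Now take $v=B_{ji}$. We have $\int B_{ji}d\hat\nu\gtrsim1$, and the integrals of $B_{ji}$ against other members of $\mathfrak B$ are $O(1)$. Hence
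$$|w_{ji}|\lesssim\|\ell\|+|b(w)|+\sum_{l\ne j}\|w_l\|_1\lesssim\|\ell\|.\qquad∎$$

All estimates below are uniform over $P\in\mathcal P(L)$. Put $e_n=r^{-1/4}(\log r)^{-1/2}$, and let $J^C$ denote a fixed power of $J$. Since $\alpha>1/2$ and $J\le\log\log r$,
$$K^{-\alpha}=o(e_n),\qquad J^Ce_n^2=o(r^{-1/2}).$$

**Step 1: Concentration.** Except with probability $r^{-4}$, we have $r_0\asymp r/\log r$. Condition on such a set of pilot indices. The pilot and the remaining records are then independent samples from $P$. Let $R=E\hat R$, so that $\mu=E\hat N=\lambda R$.

Fix a bounded function $y$. The summands of $\int yB\,d\hat N$ and $\int yB\,d\hat R$ have bound and variance $O(K)$. For the products $B\tilde B$ in the definition of closeness, both are $O(K^2)$. Bernstein's inequality and a union bound give, except with probability $r^{-4}$,
$$\|y(\hat N-\mu)\|+\|y(\hat R-R)\|\lesssim(K\log r/r_0)^{1/2}\lesssim e_n.\tag{14}$$
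For nonnegative $y$ they also give closeness of $y\hat N$ to $y\mu$, and of $y\hat R$ to $yR$, with $\epsilon\lesssim K(\log r/r_0)^{1/2}\lesssim(\log r)^{-2}$.

We use these bounds for at most $J^C$ functions $y$, and we use one further concentration bound in Step 4. Call the event on which they all hold *good*. Its complement has probability at most $r^{-3}$. Steps 2–4 take place on the good event.

**Step 2: The pilot fit.** Obtain $v^*\in\mathcal H_K$ from $\log\lambda$ by replacing $\log\lambda_0$ and each $g_j$ by its bin averages. Then $b(v^*)=\beta$ and $\|v^*-\log\lambda\|_\infty\lesssim K^{-\alpha}$. With $\hat\nu=e^{v^*}\hat R$, (14) gives $\|\hat N-\hat\nu\|\lesssim e_n$.

The likelihood equations at $v^*+w$ are
$$\int wv\,d\hat\nu=\int v\,d(\hat N-\hat\nu)-\int(e^w-1-w)v\,d\hat\nu,\qquad v\in\mathcal H_K.$$
For $\|w\|_\infty\le1$, the right side is a functional of norm $O(e_n+\|w\|_\infty^2)$. By Lemma 1, solving for the $w$ on the left defines a continuous map of a ball of radius $O(e_n)$ into itself. Brouwer's theorem gives a root, and strict concavity makes it the unique maximizer. Hence
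$$\|\tilde v-\log\lambda\|_\infty\lesssim e_n.\tag{15}$$

**Step 3: Bias.** Define $a_c$ by (3) with $\mu$ in place of $\hat N$. Lemma 1 gives $\|a_c\|_\infty\lesssim J$. The difference $\hat a_c-a_c$ belongs to $\mathcal H_K^k$ and satisfies
$$\int(\hat a_c-a_c)v\,d\hat N=-\int a_cv\,d(\hat N-\mu).$$
Because $a_c$ is affine in $c$, it is a combination of at most $J^C$ fixed bounded functions with coefficients $O(J)$. Thus (14) and Lemma 1 give
$$\sup_{c\in\mathcal C_J}\|\hat a_c-a_c\|_\infty\lesssim J^Ce_n.\tag{16}$$

By (15) and (16), uniformly in $c$,
$$\begin{aligned}P\int\hat a_c\,d\tilde M&=\int\hat a_c\,(1-e^{\tilde v}/\lambda)\,d\mu\\&=\int a_c(v^*-\tilde v)\,d\mu+\int a_c(\log\lambda-v^*)\,d\mu+O(J^Ce_n^2).\end{aligned}$$
The first integral equals $A(\beta-\tilde\beta)$ by the definition of $a_c$.

For the second, the $j$th component of $\log\lambda-v^*$ is $O(K^{-\alpha})$ and has Lebesgue mean zero on every bin. With the other coordinates fixed, $a_c$ is constant on that bin, because $J$ divides $K$. The density of $\mu$ varies there by $O(K^{-\alpha})$. The second integral is therefore $O(JK^{-2\alpha})$. We conclude that
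$$A\tilde\beta+\tilde\kappa+P\tilde\varphi=A\beta+o(r^{-1/2}).\tag{17}$$

**Step 4: The $L^1$ norm.** Put $\varphi_{c,\kappa}=\int a_c\,dM-\kappa$. By (15) and (16), it is uniformly within $O(J^Ce_n)$ of its estimated version in (4).

These functions are bounded by $O(J)$. They are $J^C$-Lipschitz in a parameter of dimension at most $J^C$. Hoeffding's inequality on a $1/r$-net gives $\sup_{c,\kappa}\big|(\hat P-P)|\varphi_{c,\kappa}|\big|\lesssim J^Ce_n$, except with probability $r^{-4}$. Consequently
$$\big|\hat P|\tilde\varphi|-P|\tilde\varphi|\big|\lesssim J^Ce_n,\qquad P|\tilde\varphi|=\min_{c,\kappa}P|\varphi_{c,\kappa}|+O(J^Ce_n).\tag{18}$$

Fix $\delta>0$, and let $\mu_0$ be the failure measure of $P_0$. Choose $(a,\kappa)$ in Theorem 2 whose $L^1$ norm under $P_0$ is at most $V^{1/2}+\delta$. Choose a dyadic step function $c$ within $\delta$ of $a$ in $L^2(\mu_0)$. For large $n$, the pair $(c,\kappa)$ is feasible in (4).

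For $P\in\mathcal N(\varepsilon_n)$ and $v\in\mathcal H_K$,
$$\int(c-a_c)v\,d\mu=\int cv\,d(\mu-\mu_0)+\int(c-a)v\,d\mu_0.$$
Taking $v$ to be the components of $c-a_c$ gives $\|c-a_c\|_{L^2(\mu)}\lesssim\|c\|_\infty\varepsilon_n+\delta$.

We have $P|\int y\,dM|\le\|y\|_{L^2(\mu)}$ for every $y$. Also, since $c$ is bounded, $P|\int c\,dM-\kappa|$ converges to its value at $P_0$, uniformly over $\mathcal N(\varepsilon_n)$. Hence $P|\varphi_{c,\kappa}|\le V^{1/2}+O(\delta)+o(1)$. As $\delta$ is arbitrary, (18) yields
$$P|\tilde\varphi|\le V^{1/2}+o(1)\quad\text{uniformly over }\mathcal N(\varepsilon_n).\tag{19}$$

**Step 5: Budget and risk.** On the good event, $|\tilde\varphi|\lesssim J$ and $\hat P\rho\ge1/J$. Since $J^2r/n\to0$, neither truncation in the definitions of $\rho$ and $\pi$ is active. By (18), $P\rho/\hat P\rho=1+O(J^Ce_n)$. On any event, this ratio is at most $J(1+\log r)$. Therefore, for large $n$,
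$$Er^*\le\frac r{\log r}+\Big(1-\frac1J\Big)r\{1+O(J^Ce_n)\}+\frac{J(1+\log r)}{r^2}\le r.$$

Given a good pilot, the unprojected estimator has the mean in (17). Its total variance is at most
$$\frac1{n'}P\frac{|\tilde\varphi|^2}{\pi}\le\frac{\hat P\rho\cdot P|\tilde\varphi|}{(1-1/J)\,r}\le\frac{V+o(1)}r,$$
by (18) and (19). For large $n$, the projection does not increase the error. It also limits the contribution of bad pilots to $O\{(\log r)^2r^{-3}\}$. This proves the risk bound.

**Step 6: Normality.** Let $k=1$ and $P=P_0$. Take a maximizer $s$ in (1), and its smoothed version $\tilde s$ from Section S2. For fixed $\epsilon$, the function $h^\epsilon$ is within $O(1/K)$ of an element of $\mathcal H_K$ with the same coefficient of $x$. Thus (10) and (11) give, uniformly in $(c,\kappa)$,
$$E(\varphi_{c,\kappa}\tilde s)=\int a_ch^\epsilon\,d\mu=V^{1/2}+O(J/K).$$
Since $\|\tilde s\|_\infty\le1+o(1)$ as $\epsilon\to0$, (18) and (19) imply $P|\tilde\varphi|\to V^{1/2}$ on the good event.

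Also $|\tilde\varphi|-1/J\le\tilde\varphi^2/\rho\le|\tilde\varphi|$, and $(r/n')(P\tilde\varphi)^2\to0$. So the conditional variance of $\sqrt r\,\hat\psi$, before projection, tends to $V$. Its independent summands are uniformly $O(r^{-1/2})$, and the Lindeberg theorem applies. Finally, $r\hat\Omega$ has conditional mean tending to $V$ and conditional variance $O(1/r)$. ∎

### S4 Proof of Theorem 4

**Upper bounds.** Let $s$ maximize (1), with $h=s_1-\bar s=\Gamma x+v(t,z)$. By (9), $\partial_t(G\bar s)=-G(h\lambda+s_0\lambda_C)$. Therefore
$$\int_t^1h\lambda\,\frac{G(y\mid w)}{G(t\mid w)}\,dy=\bar s(t,w)-s^\dagger(t,w),$$
where $s^\dagger$ is a weighted average of $s_0$ and $s_e$, so that $|s^\dagger|\le1$. For any $\vartheta\in[0,1]$, almost everywhere,
$$\Big|h(t,w)+\vartheta\int_t^1h\lambda\,\frac{G(y\mid w)}{G(t\mid w)}\,dy\Big|=|s_1-(1-\vartheta)\bar s-\vartheta s^\dagger|\le2.\tag{20}$$

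Take $\vartheta=0$. For almost every $(t,z)$, the affine function $\Gamma x+v(t,z)$ is bounded by $2$ for $F$-almost every $x$, and hence on $\mathcal X$. By (11), $V^{1/2}=\operatorname{tr}(A\Gamma')\le2D^{1/2}$.

Now suppose that $\lambda_C$ does not depend on $x$. Take $\vartheta=\exp(\min_{x^*\in\mathcal X}\beta'x^*-\beta'x)$. Then $\vartheta\lambda G$ does not depend on $x$. The expression inside the norm on the left of (20) is affine in $x$, with linear part $\{1+\min_{x\in\mathcal X}m(t,x,z)\}\Gamma$. Hence, for almost every $(t,z)$,
$$V^{1/2}\le\frac{2D^{1/2}}{1+\min_{x\in\mathcal X}m(t,x,z)}.$$
The denominator is continuous in $(t,z)$, so (ii) follows.

**Lower bounds.** Put $\eta=2/(1+m_+)$. Define a scalar function $\sigma$ of the record by
$$\sigma_1=-1+\eta(1+m),\qquad\sigma_0=\sigma_e=-1.$$
Then $|\sigma|\le1$. Since $\partial_tm=-\lambda+\lambda_Cm$ and $m(1,w)=0$, equation (9) gives $\bar\sigma=-1+\eta m$. Thus $\sigma_1-\bar\sigma=\eta$.

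The function $s^\circ=\mathcal E(X)\sigma$ is bounded by one and has $h=\eta\,\mathcal E(x)\in\mathcal H^k$. Subtracting a function of $W$ does not change $h$. By (11), any such modification with mean zero belongs to $\mathcal T^k$ and has inner product $\eta D^{1/2}$ with $\varphi_{\rm eff}$.

The modification $s^\circ-Es^\circ$ is bounded by $2$. By (1), this proves the lower bound in (i).

If $E|\mathcal E(X)|\le1/2$, then $|Es^\circ|\le E\{1-|\mathcal E(X)|\}$. The function
$$s^\circ-\frac{1-|\mathcal E(X)|}{E\{1-|\mathcal E(X)|\}}\,Es^\circ$$
then has mean zero and is bounded by one. This proves (iii).

In (iv), $m$ does not depend on $x$, so $m_-=m_+$. If $E\{\mathcal E(X)\mid Z\}=0$, then $Es^\circ=E\{\mathcal E(X)\bar\sigma(0,Z)\}=0$, and no modification is needed. In either case of (iv), the lower bound equals the upper bound in (ii).

For all these scores, $h^\epsilon=h$ does not depend on $z$. The submodels (13) therefore leave $g$ unchanged, and (6) applies when $g$ is known. ∎

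### S5 Proof of Theorem 5

The efficient instrument has the form $a=\gamma'x+v(t,z)$. Here $\gamma\ne0$, since otherwise (2) with test function $a$ would give $a=0$, contradicting $A\ne0$.

Write $\Lambda_0(t)=\int_0^t\lambda_0$. At the end of follow-up, and at a failure at time $t$, the function $\varphi_{\rm eff}$ equals respectively
$$-e^{\beta'x}\{\Lambda_0(1)e^{g(z)}\gamma'x+c_1(z)\}$$
and
$$\gamma'x+v(t,z)-e^{\beta'x}\{\Lambda_0(t)e^{g(z)}\gamma'x+c_2(t,z)\},$$
for some functions $c_1$ and $c_2$.

Both expressions are real analytic in $x$. The first is not identically zero. The second can be identically zero only if $\beta=0$ and $\Lambda_0(t)e^{g(z)}=1$, which holds for at most one $t$ for each $z$. Since $F$ has a density, both are nonzero almost everywhere.

Suppose that $V=V_L$, and let $s$ maximize (1). Then $s=\operatorname{sign}\varphi_{\rm eff}$ wherever $\varphi_{\rm eff}\ne0$. So $s_1$ and $s_e$ take only the values $\pm1$, almost everywhere. By (9), $|\bar s(t,w)-s_e(w)|\lesssim1-t$.

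Hence, for almost every $(t,z)$, the function $h=s_1-\bar s$ lies within $O(1-t)$ of $\{-2,0,2\}$ for $F$-almost every $x$. This function is affine in $x$ with linear part $\Gamma$. Letting $t\to1$ shows that the law of $\Gamma x$ under $F$ has at most three support points. But $A\Gamma'=V_L^{1/2}>0$, so $\Gamma\neq0$ and that law has a density. This is a contradiction. ∎
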